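\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{On a Simpler Route from Multimodal Separations\\ to Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second modality can make a hard learning task easy. Karchmer (ICML '24) proved that any such average-case separation with efficiently samplable data yields cryptographic key agreement. We give a simpler proof of this theorem, using a protocol in which one party labels the other's examples and keeps the last label secret. The transcript is then a unimodal training set together with a test point, so an eavesdropper is already a learner. Correctness holds because the correlation between the parties' bits is the expectation of a square. The proof includes the passage to long keys, cites only Hoeffding's inequality, and extends to labels of several bits. We also give a short proof of the companion result that a separation exists under low-noise LPN.
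\end{abstract}

\section{Introduction}

A model trained on images with captions may later be asked to classify images alone. Lu \cite{Lu23,Lu24} developed a theory of what the extra modality can contribute during training, and showed that it can save both samples and worst-case running time. Karchmer \cite{Kar24} moved to the \emph{average case}, where the learning task is itself drawn at random, and found that a super-polynomial saving in time is tied to cryptography. This paper asks:
\begin{quote}
\emph{How directly can a computational advantage of multimodal data be turned into a secret key?}
\end{quote}

There are two results in \cite{Kar24}. The first constructs a separation from the hardness of learning parities with noise (LPN).

\begin{definition}[Low-noise LPN]\label{def:lpn}
Let $\theta=n^{-1/2}$. Let $G\in\F^{m\times n}$ and $s\in\F^n$ be uniform, and let $e\sim\Ber(\theta)^m$. The assumption is that for every polynomial $m=m(n)$, every probabilistic polynomial-time algorithm recovers $s$ from $(G,Gs+e)$ with only negligible probability.
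\end{definition}

\begin{theorem}[Informal; \cite{Kar24}]\label{intro:sep}
If low-noise LPN is hard, then some average-case task is efficiently learnable from two modalities but from neither one alone.
\end{theorem}

The second result is the main theorem. It says that cryptography is unavoidable.

\begin{theorem}[Informal; \cite{Kar24}]\label{intro:main}
Every efficiently samplable average-case task that is efficiently learnable from two modalities, but from neither one alone, yields a key agreement (KA) protocol.
\end{theorem}

Our contribution is a simpler proof of Theorem~\ref{intro:main} under its original hypotheses. In particular, the bimodal learner need only achieve an inverse-polynomial advantage, and only with inverse-polynomial probability. The proof is in Section~\ref{sec:ka}, which can be read directly after Section~\ref{sec:tech}. Section~\ref{sec:sep} proves Theorem~\ref{intro:sep} for a modified task, with the risk and confidence bounds stated in \cite{Kar24}.

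\subsection{Our Proofs: the Main Ideas}

\paragraph{Theorem~\ref{intro:sep}.}
One modality is a matrix $Y$, labelled by the noisy parities $Yw+e$. The other is a sparse left inverse of $Y$. Multiplying the label by this inverse gives a noisy copy of $w$, so the learner takes a majority vote. Without the inverse, $Y$ looks uniform and the task is plain LPN.

\paragraph{Theorem~\ref{intro:main}.}
In the protocol of \cite{Kar24}, Alice sends Bob one modality of her unlabelled examples. Bob conveys a bit by returning either true labels or random ones. Since that bit affects \emph{every} label, the security proof has to localize it. It runs a hybrid argument over the labels, builds a next-bit predictor, and converts the predictor into a learner. The correctness proof tests Alice's hypothesis and negates it if necessary, and the step to long keys is cited from the literature on privacy amplification.

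In our protocol Bob always labels honestly, and his bit is \emph{one label that he does not send}. Guessing it from the transcript is, by definition, the unimodal learning problem. There is nothing to localize, and the reduction loses no advantage.

Alice guesses the missing label with her bimodal hypothesis. A weak learner may often be worse than chance, so the correlation $c$ of its hypothesis with the labels may average to zero. Alice therefore tries the hypothesis on \emph{one} spare example, and flips her guess if it errs there. This replaces $c$ by $c^2$, which cannot cancel.

Finally, Bob uses many such secret bits as one-time pads on a repetition code for the key. The only hybrid argument in the proof enters here, in the step that \cite{Kar24} cites, and it is the generic one for independent runs.

\subsection{Related Work}

The closest work is \cite{Kar24}, to which both theorems are due. We know of no other proof of Theorem~\ref{intro:main}. We keep its division of labor, in which Alice samples inputs with secret coins and Bob labels them. This pattern goes back to Pietrzak and Sj\"odin \cite{PS08}.

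Our tools also have precedents. Blum, Furst, Kearns and Lipton \cite{BFKL93} used labels of hard-to-learn concepts as pseudorandom bits. Guessing an unknown sign from a constant number of samples, at the price of squaring the advantage, is an idea of Brakerski and Goldreich \cite{BG11}. Equation~\eqref{eq:bit} is the one-bit case of Yao's equivalence between predicting and distinguishing \cite{Yao82}, and Lemma~\ref{lem:copies} is the hybrid argument of Goldwasser and Micali \cite{GM84}. Repetition with a majority vote is a standard remedy for decryption errors; see \cite{DNR04}. The stronger amplification of Holenstein \cite{Hol05} tolerates noticeable leakage, which does not arise here.

The task in Section~\ref{sec:sep} is a matrix variant of the one in \cite{Kar24}, which builds on \cite{Ale03,CK21}. Its sparse inverse is a trapdoor of the kind introduced by Micciancio and Peikert \cite{MP12} and adapted to LPN by Kiltz, Masny and Pietrzak \cite{KMP14}. Lemma~\ref{lem:matrix} is the known dual, or knapsack, form of LPN (compare \cite{MM11,KMP14}); we include its proof.

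As noted in \cite{Kar24}, bimodal learning coincides with learning using privileged information \cite{VV09}. Bokov et al.\ \cite{BKSD26} recently gave separations in which the privileged information comes from a quantum computer.

\section{Technical Overview}\label{sec:tech}

We use the model of \cite{Kar24}. All objects are indexed by $n$, and inequalities are meant for all sufficiently large $n$. \emph{Efficient} means probabilistic polynomial time. Hypotheses are circuits, and a malformed output counts as a constant hypothesis.

\subsection{Average-case Bimodal Learning}

A task $\mu=(\chi,\eta,\zeta)$ has modalities $\cX,\cY$ and a label space $\cZ$. Here $\chi$ is a distribution on $\cX$, while $\eta$ and $\zeta$ are distributions on randomized maps $\cX\to\cY$ and $\cY\to\cZ$. An instance $\rho\sim\mu$ is fixed by drawing $\phi\sim\eta$ and $\psi\sim\zeta$ independently. An example from $\rho$ is a triple
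\[
x\sim\chi,\qquad y=\phi[x],\qquad z=\psi[y],
\]
generated with fresh coins. The unimodal instances $\rho_{\cX,\cZ}$ and $\rho_{\cY,\cZ}$ retain only $(x,z)$ and $(y,z)$, respectively. The task is \emph{samplable} if one can efficiently sample $x$ and circuits for $\phi$ and $\psi$.

Labels are strings of $d$ bits. The risk $\ell_{\rm pop}(h)$ of a hypothesis $h$ is the expected fraction of label bits that it gets wrong. For $d=1$ this is the usual 0-1 risk. The \emph{score} of $h$ on an example is $+1$ if it gets a uniformly chosen label bit right, and $-1$ otherwise. The mean score is the \emph{correlation}
\[
c(h)=1-2\ell_{\rm pop}(h).
\]
Suppose that $h$ is learned on $\rho\sim\mu$, and let $\sigma,\sigma'$ be its scores on two fresh examples from the same $\rho$. Given $(\rho,h)$, the scores are independent with mean $c(h)$. Hence
\begin{equation}\label{eq:square}
\E[\sigma\sigma']=\E[c(h)^2].
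\end{equation}

\subsection{Average-case Computational Separations}

The following is Definition 2.1 of \cite{Kar24}, written in terms of correlation. Probabilities are over $\rho\sim\mu$, the examples and the learner's coins.

\begin{definition}\label{def:sep}
A task $\mu$ is a \emph{super-polynomial computational separation} if both of the following hold.
\begin{itemize}
\item[(E)] For some polynomial $p=p(n)$, a time-$p$ algorithm $A$, given $p$ examples from $\rho$, outputs $h:\cY\to\cZ$ with $\Pr[c(h)\ge 2/p]\ge 1/p$.
\item[(H)] For each of $\rho_{\cX,\cZ}$ and $\rho_{\cY,\cZ}$, and every polynomial $t=t(n)$, every time-$t$ algorithm given $t$ unimodal examples outputs a hypothesis $h$ on that modality with $\Pr[c(h)\ge 2/t]\le 1/t$.
\end{itemize}
\end{definition}

\subsection{Key Agreement}

A \emph{test} is an efficient algorithm $D$ with output in $\{\pm1\}$. We write $P\approx Q$ if every test has negligible advantage $|\E D(P)-\E D(Q)|$. This relation is transitive and is preserved by efficient processing.

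A \emph{key agreement protocol} is an efficient protocol in which Alice and Bob output $n$-bit keys that are equal except with negligible probability. Its transcript $\mathrm{View}$ and Bob's key $K$ must satisfy $(\mathrm{View},K)\approx(\mathrm{View},U)$, where $U$ is an independent uniform key.

\begin{lemma}\label{lem:copies}
If $P\approx Q$ and both are efficiently samplable, then $P^q\approx Q^q$ for every polynomial number $q$ of independent copies.
\end{lemma}
\begin{proof}
Given a test for $q$ copies, place the challenge at a uniformly random position. Fill earlier positions from $P$ and later ones from $Q$. The $q$ differences telescope, so the new test has exactly $1/q$ times the original advantage.
\end{proof}

We also use Hoeffding's inequality \cite{Hoe63}: a sum of $N$ independent $\pm1$ variables, each with mean at least $\gamma>0$, is nonpositive with probability at most $\exp(-N\gamma^2/2)$.

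\section{Average-Case Separation}\label{sec:sep}

This section proves Theorem~\ref{intro:sep}; the proof of the main theorem does not use it. Vectors and matrices are over $\F$, the $n\times n$ identity is $I$, and $\theta=n^{-1/2}$.

\subsection{Construction of Separation}

\begin{itemize}
\item $\chi$: the first modality is $V\sim\Ber(\theta)^{n\times 3n}$.
\item $\eta$: there is a single map $\phi$. It draws a uniform $M\in\F^{3n\times n}$ and outputs
\[
Y=\begin{pmatrix}M\\ VM+I\end{pmatrix},\qquad\text{so that}\qquad (V\mid I)\,Y=I.
\]
\item $\zeta$: draw a uniform $w\in\F^n$. The label is $\psi_w[Y]=Yw+e$, with fresh $e\sim\Ber(\theta)^{4n}$.
\end{itemize}

\begin{theorem}[Separation]
Under low-noise LPN, this task is a super-polynomial computational separation.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:easy} gives (E), and Theorem~\ref{thm:hard} gives (H).
\end{proof}

\subsection{An Efficient Multimodal Learning Algorithm}

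\begin{theorem}\label{thm:easy}
From $n$ bimodal examples, one can efficiently find a hypothesis of risk $n^{-1/2}$ with probability $1-\exp(-\Omega(n))$.
\end{theorem}
\begin{proof}
Each example $(V,Y,z)$ yields $(V\mid I)z=w+(V\mid I)e$. Each coordinate $\xi$ of the error $(V\mid I)e$ is a sum of independent bits: $3n$ with mean $\theta^2=1/n$, and one with mean $\theta$. Thus
\[
\beta:=\E[(-1)^\xi]=(1-2/n)^{3n}(1-2\theta)\longrightarrow \exp(-6).
\]
By Hoeffding's inequality, the coordinatewise majority over $n$ examples equals $w$ except with probability $n\exp(-n\beta^2/2)$. The hypothesis $Y\mapsto Yw$ has risk $\theta$.
\end{proof}

\subsection{Hardness for Unimodal Learning}

Like \cite{Kar24}, we use the search-to-decision reduction of Katz, Shin and Smith \cite[Lemma 1]{KSS10}. It shows that, in the notation of Definition~\ref{def:lpn}, the LPN assumption implies
\begin{equation}\label{eq:lpn}
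(G,Gs+e)\approx(G,u)
\end{equation}
for every polynomial $m$, where $u\in\F^m$ is uniform and independent of $G$.

\begin{lemma}\label{lem:matrix}
Under low-noise LPN, $Y$ is indistinguishable from a uniform matrix.
\end{lemma}
\begin{proof}
We first show that $(M,v^{\sf T}M)$ is indistinguishable from uniform when $v\sim\Ber(\theta)^{3n}$. Take a challenge $(G,r)$ for \eqref{eq:lpn} with $m=3n$. Draw the $n$ columns of $M'$ independently and uniformly from $\{a:G^{\sf T}a=0\}$, and output $(M',r^{\sf T}M')$.

This subspace has dimension at least $2n$, so $M'$ has rank $n$ except with probability $2^{-n}$. Since $G$ is uniform, the law of $M'$ is invariant under left multiplication by invertible matrices. Conditioned on having rank $n$, it is therefore uniform among rank-$n$ matrices. Both statements also hold for $M$, so $M'$ is statistically close to $M$. If $r=Gs+v$, then $r^{\sf T}M'=v^{\sf T}M'$ with $v$ independent of $M'$. If $r$ is uniform, then $r^{\sf T}M'$ is uniform given any $M'$ of rank $n$. The claim follows from \eqref{eq:lpn}.

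Given $M$, one can sample further rows of either kind. The proof of Lemma~\ref{lem:copies}, with $M$ shared among the copies, then shows that $(M,VM)$ is indistinguishable from uniform. Adding $I$ preserves this.
\end{proof}

\begin{theorem}\label{thm:hard}
Under low-noise LPN, the task satisfies (H).
\end{theorem}
\begin{proof}
Consider a time-$t$ learner for $\rho_{\cY,\cZ}$. With independent uniform $U_j,u_j$, we have
\[
(Y_j,Y_jw+e_j)_{j\le t+2}\;\approx\;(U_j,U_jw+e_j)_{j\le t+2}\;\approx\;(U_j,u_j)_{j\le t+2}.
\]
The first step follows from Lemmas~\ref{lem:matrix} and~\ref{lem:copies}, since a test can choose $w$ and attach the labels itself. The second is \eqref{eq:lpn}. Now run the learner on the first $t$ examples and output the product of its scores on the last two. This test has mean $0$ on the right, and mean $\E[c(h)^2]$ on the left by \eqref{eq:square}. Hence $\Pr[c(h)\ge2/t]\le t^2\,\E[c(h)^2]/4$ is negligible.

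Next consider $\rho_{\cX,\cZ}$. Except with probability $2^{-n}$, we have $w\ne0$. Given any $V$ with no zero row, each row of $Y$ is uniform, so each label bit is a fair coin. Thus \emph{every} hypothesis on $\cX$ has $|c(h)|\le n(1-\theta)^{3n}\le n\exp(-3\sqrt n)$, which is negligible.
\end{proof}

\section{KA from Computational Separations}\label{sec:ka}

We now prove the main theorem, which is Theorem 4.1 of \cite{Kar24}. As there, the labels are single bits. We write all bits as $\pm1$, so the score of $h$ on $(y,z)$ is $h(y)z$. Let $A$ and $p$ be as in (E).

\subsection{A Bit Agreement Protocol}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Protocol 1}
\begin{enumerate}
\item Alice draws $\phi\sim\eta$ and $x_1,\dots,x_{p+2}\sim\chi$. She sends $y_j=\phi[x_j]$ for all $j$.
\item Bob draws $\psi\sim\zeta$ and sets $z_j=\psi[y_j]$ for all $j$. He sends $z_1,\dots,z_{p+1}$ and keeps $b=z_{p+2}$.
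\item Alice runs $A$ on $(x_j,y_j,z_j)_{j\le p}$ to obtain $h$. Her bit is
\[
a=h(y_{p+1})\,z_{p+1}\cdot h(y_{p+2}).
\]
\end{enumerate}
\end{minipage}}
\end{center}
The triples $(x_j,y_j,z_j)$ are independent examples from a single instance $\rho\sim\mu$. Let $T$ denote the transcript.

\begin{theorem}[Main theorem]\label{thm:main}
If a samplable task $\mu$ is a super-polynomial computational separation, then there is a two-message key agreement protocol.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:correct} and~\ref{thm:secure} below show that $\E[ab]\ge4/p^3$ and that $(T,b)\approx(T,u)$ for an independent uniform bit $u$.

Let $N=np^6$, and run independent copies of Protocol 1 in parallel, indexed by $(i,j)\in[n]\times[N]$. Bob chooses a uniform key $K\in\{\pm1\}^n$ and appends all the bits $m_{ij}=K_ib_{ij}$ to his reply. Alice's $i$th key bit is the sign of
\[
\sum_{j}a_{ij}m_{ij}=K_i\sum_j a_{ij}b_{ij}.
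\]
Both parties are efficient. By Hoeffding's inequality, their keys differ with probability at most $n\exp(-8n)$.

For secrecy, Lemma~\ref{lem:copies} lets us replace all the $b_{ij}$ by independent uniform bits. After this replacement, the $m_{ij}$ are uniform and independent of the key and the $T_{ij}$. Thus, with $\mathrm{View}=(T_{ij},m_{ij})_{ij}$,
\[
(\mathrm{View},K)\approx\big((T_{ij},u_{ij})_{ij},\,U\big),
\]
where the $u_{ij}$ and $U$ are fresh and uniform. Resampling the last component on both sides shows that $(\mathrm{View},U)$ is indistinguishable from the same distribution. Hence $(\mathrm{View},K)\approx(\mathrm{View},U)$.
\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
If (E) holds, then $\E[ab]\ge 4/p^3$.
\end{theorem}
\begin{proof}
The product $ab$ is the product of the scores of $h$ on examples $p+1$ and $p+2$. By \eqref{eq:square} and (E),
\[
\E[ab]=\E[c(h)^2]\ge\frac1p\Big(\frac2p\Big)^2.\qedhere
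\]
\end{proof}

\begin{theorem}[Security]\label{thm:secure}
If (H) holds, then $(T,b)\approx(T,u)$, where $u$ is an independent uniform bit.
\end{theorem}
\begin{proof}
The transcript consists of a training set $S=(y_j,z_j)_{j\le p+1}$ for $\rho_{\cY,\cZ}$ and a fresh point $y_{p+2}$, whose label is $b$. Let $D$ be a test. Consider the learner that, given $S$, fixes a uniform bit $u$ and random coins for $D$, and outputs a circuit for
\[
g(y)=u\cdot D(S,y,u).
\]
For every function $f$ on $\{\pm1\}$ and each $b\in\{\pm1\}$,
\begin{equation}\label{eq:bit}
\E_u[b\,u\,f(u)]=\tfrac12\big(f(b)-f(-b)\big)=f(b)-\E_u f(u).
\end{equation}
Therefore
\begin{equation}\label{eq:exact}
\E[c(g)]=\E[b\,g(y_{p+2})]=\E D(T,b)-\E D(T,u).
\end{equation}
The learner is efficient and $c(g)\le1$, so (H) gives $\E[c(g)]\le 2/t+1/t$ for every sufficiently large polynomial $t$. The same bound for the test $-D$ shows that the advantage of $D$ is negligible.
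\end{proof}

This completes the proof of the main theorem. We record two consequences of the argument.

\paragraph{On longer labels.}
Theorem~\ref{thm:main} holds for $d$-bit labels as well. Bob also announces a uniform $i\in[d]$, and his bit is $b=(z_{p+2})_i$. Alice multiplies $h(y_{p+2})_i$ by the score of $h$ on example $p+1$. Then $ab$ is again a product of two scores. For security, define the $i$th bit of $g(y)$ to be $u\cdot D(S,y,i,u)$, and \eqref{eq:exact} holds as before. The theorem therefore covers the LPN separations of Section~\ref{sec:sep} and of \cite{Kar24}, neither of which has one-bit labels.

\paragraph{On polynomial separations.}
It is observed in \cite{Kar24} that polynomial hardness gives polynomial security. Here this can be read off from \eqref{eq:exact}. A test with advantage $\epsilon$ against Protocol 1, negated if necessary, gives $\E[c(g)]=\epsilon$ and hence $\Pr[c(g)\ge\epsilon/2]\ge\epsilon/2$. The learner only hardwires $p+1$ examples and some random bits into the test. The hybrid over labels in \cite{Kar24} loses a factor of the sample size at this point. For our full $n$-bit protocol, the reduction loses a factor $2nN$ and simulates the other runs.

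\section{Conclusion}

When a task is learnable from two modalities but not from one, the label of a fresh example is already a weak shared secret. The labeller knows it, the holder of both modalities can guess it, and an observer of one modality cannot. Using that label as the secret bit reduces Karchmer's theorem to the identities \eqref{eq:square} and \eqref{eq:exact}, followed by a majority vote.

\paragraph{Future work.}
The learner in Section~\ref{sec:sep} combines many label bits from a single example. We do not know whether low-noise LPN gives a separation with one-bit labels.

\end{document}
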